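# Self-Directed Learning of Halfspaces: Random Pools *vs* Arbitrary Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-directed learning of halfspaces. The learner must predict the labels of all $n$ points of a pool in $\mathbb R^d$, chooses the order adaptively, and pays only for its mistakes. For uniformly random points on the sphere, $O(d\log\log n)$ mistakes are known to suffice. To our knowledge, no lower bound growing with $n$ was known, even for worst-case pools.

We determine the optimal number of mistakes in both settings, up to absolute constant factors, for all $d\ge3$ and $n\ge Cd$. For a random pool it is $\Theta(d\log\log(n/d))$, so the doubly logarithmic factor is necessary and multiplies the dimension. For a worst-case pool it is $\Theta(d\log(n/d))$, the same as when an adversary chooses the order.

The lower bound for random pools adapts a path-counting argument that Diakonikolas, Kane and Ma developed for active learning. We combine it with an anti-concentration bound for the corners of a polyhedron that does not depend on the number of facets.

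## 1 Introduction

In the mistake-bound model of online learning [Lit88], examples arrive in an order chosen by an adversary, and the learner predicts each label before seeing it. In *self-directed learning* [GRS93, GS94], the learner sees the unlabeled pool in advance and decides which example to predict next. It can therefore begin with the examples it is sure about, and postpone the others until it knows more. This can help a great deal. Thresholds on $n$ points of a line cost about $\log_2 n$ mistakes in an adversarial order, and one mistake from left to right. On the other hand, there are combinatorial classes of bounded VC dimension whose self-directed mistake bound is unbounded [BEK95]. See [BKM97] for comparisons with other ways of choosing the order.

We consider halfspaces $h_w(x)=\mathrm{sign}(w\cdot x)$ on $\mathbb R^d$. The halving algorithm makes $O(d\log(n/d))$ mistakes in any order. Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ23] showed that self-direction improves the dependence on $n$ exponentially when the pool is uniform on the sphere: their learner makes $O(d\log\log n)$ mistakes. For arbitrary pools, they showed how to predict 99% of the labels with a number of mistakes independent of $n$. Devulapalli and Hanneke [DH24] characterized the self-directed mistake bound of a general class by a combinatorial game, and for halfspaces obtained a lower bound linear in $d$.

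These results leave two questions open. Is the factor $\log\log n$ needed for random pools? Can an arbitrary pool be labeled completely with $\mathrm{poly}(d)\log\log n$ mistakes, or even with a number that depends on $d$ alone? Our main result answers the first question.

**Theorem 1.1 (Main Lower Bound).** *There are absolute constants $c,C>0$ such that the following holds for all $d\ge3$ and $n\ge Cd$. Let $X$ consist of $n$ i.i.d. points from $N(0,I)$, or from the uniform distribution on $S^{d-1}$. Let $w$ be an independent uniform unit vector. Then every self-directed learner makes at least*
$$c\,d\log\log(n/d)$$
*mistakes on $X$ labeled by $h_w$, with probability at least $1-1/\log(n/d)$.*

The learner may be randomized and computationally unbounded. Our second result answers the second question in the negative, already for affine halfplanes in $\mathbb R^2$.

**Theorem 1.2 (Arbitrary Pools).** *For all $n\ge d\ge3$ there are a pool of $n$ points in $\mathbb R^d$ and a distribution over halfspaces on which every self-directed learner makes at least $\frac13\lfloor d/3\rfloor\lfloor\log_3(3n/d)\rfloor$ mistakes in expectation.*

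**Optimality of the Mistake Bounds.** Theorem 1.2 matches the halving algorithm for $n\ge 2d$. Theorem 1.1 matches the bound of [DKTZ23] whenever $n\ge d^{1.01}$. In Appendix B we check that their method gives $O(d\log\log(n/d))$ mistakes, so Theorem 1.1 is tight on its whole range. The condition $d\ge3$ is necessary. For $d=2$, negate points so that they all lie in one half-plane, and sort them by angle. The label then changes at most once, and two mistakes suffice.

**Label Queries *vs* Mistakes.** The plan of our proof comes from Diakonikolas, Kane and Ma [DKM24]. They showed that actively learning a halfspace of bias $p$ from $n$ Gaussian points takes $\tilde\Omega(d/(p\log n))$ label queries. (See [Sha26, WD26] for later work comparing pools with membership queries.) Their argument has three steps. It reduces learning to finding $d$ rare examples. It counts the paths of the learner's decision tree by the positions of their few rare answers. Finally, it bounds the probability of each path, using a linear-algebraic condition that all small tuples of a random pool satisfy.

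A self-directed learner sees every label, so a bound on queries says nothing about it directly. We keep the three steps but separate two roles that coincide in [DKM24]. The rare *answers* are now the mistakes, while the rare *examples* are the points close to the decision boundary. A path no longer tells us which of its examples are rare, and a union bound over the possibilities is too expensive. Lemma 2.2 removes that union bound. Its proof develops the disjointness of normal cones used by Nazarov [Naz03] to bound Gaussian surface area, by means of Minty's parametrization of monotone maps [Min62]. We apply the argument at doubly exponentially spaced scales, as in the lower bound for posted pricing of [KL03].

### 1.1 Preliminaries

**Basic Notation.** Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change from line to line. The *margin* of $x$ is $|w\cdot x|$, where $w$ is the target. We use Chernoff bounds and the following standard facts.

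* The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Hence $N(0,I/d)$ gives mass at most $(\sqrt e\,\varepsilon)^d$ to any ball of radius $\varepsilon$ in $\mathbb R^d$.
* For $R\ge1$, a standard Gaussian vector of dimension at most $d$ has norm above $R\sqrt d$ with probability at most $e^{-(R-1)^2d/2}$.
* The Gram determinant of $j<d$ independent standard Gaussians in $\mathbb R^{d-1}$ is a product of independent variables $\chi^2_{d-1},\dots,\chi^2_{d-j}$. For an integer $q<\nu/2$, we have $\mathbf E(\chi^2_\nu)^{-q}=\prod_{i=1}^q(\nu-2i)^{-1}$.

**Problem Definitions.**

**Definition 1.3 (Self-Directed Learning of Halfspaces).** The learner is given a pool $X\subset\mathbb R^d$ of $n$ points, with hidden labels $h_w(x)$. In each of $n$ rounds it selects a point not selected before, predicts its label, and is told the true label. A *mistake* is a round in which the prediction is wrong.

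Labels do not depend on the length of $x$, and a learner can discard or resample these lengths. The two pool distributions in Theorem 1.1 are therefore equivalent. In the lower bounds we fix the learner's internal randomness and treat it as deterministic.

## 2 Lower Bound for Random Pools: Proof of Theorem 1.1

In this section $d\ge800$. The dimensions $3\le d<800$ are handled in Appendix A. We take the pool from $N(0,I)$ and draw $w\sim N(0,I/d)$, so that its direction is uniform.

We begin with the idea. The learner has to select every point eventually, including those of very small margin. For $r>0$, define
$$\tau(r)=\text{the first round by which $d$ points of margin at most $r$ have been selected},$$
with $\tau(r)=\infty$ if the pool has fewer than $d$ such points. Let $\Lambda=nr/d$, so that the pool has about $\Lambda d$ points of margin at most $r$.

Suppose we are told $w$ up to an error somewhat smaller than $r$. Essentially only those $\Lambda d$ labels remain in doubt, and the learner has seen just $d$ of them by round $\tau(r)$. If it then makes only $k$ further mistakes, it follows one of about $C^d\Lambda^k$ paths. We will show that a fixed path collects $d$ points of margin at most $r/\sqrt\Lambda$ with probability $\Lambda^{-\Omega(d)}$. So replacing $\Lambda$ by $\sqrt\Lambda$ costs $\Omega(d)$ mistakes, and this happens about $\log\log(n/d)$ times.

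Until the final proof of the section, fix $r\in(0,1]$ such that $\Lambda=nr/d$ exceeds a sufficiently large absolute constant $\Lambda_0$. Set
$$r'=r\Lambda^{-1/2},\quad \sigma=r\Lambda^{-1/4},\quad \eta=\Lambda^{-1/16},\quad R=\log\Lambda,\quad j=\lfloor d/4\rfloor,\quad k=\lfloor d/200\rfloor .$$

**Proposition 2.1.** *Let $F$ be the event that $3/4\le\|w\|\le2$ and that either $\tau(r')=\infty$, or the learner makes at most $k$ mistakes in the rounds $t$ with $\tau(r)<t\le\tau(r')$. Then $\Pr(F)\le\Lambda^{-1/2}$.*

The targets consistent with a fixed path form a polyhedron. If the path contains many points of small margin, then many constraints of this polyhedron are almost tight at the target. Our first lemma shows that this is unlikely, provided those constraints point in sufficiently different directions.

Call vectors $a_1,\dots,a_j\in\mathbb R^d$ *regular* if their Gram determinant is at least $(\eta^2d)^j$ and $\|\sum_i\pm a_i\|\le Rd$ for every choice of signs. Negating some of the vectors does not affect regularity.

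**Lemma 2.2.** *Let $P=\{g\in\mathbb R^d: a_i\cdot g\le b_i\text{ for all }i\in I\}$, where $I$ is finite, and let $\delta\in(0,1]$. Let $A$ be the set of $g\in P$ with $\|g\|\le R$ for which there is $J\subseteq I$ of size $j$ such that $(a_i)_{i\in J}$ is regular and $b_i-a_i\cdot g\le\delta$ for all $i\in J$. Then*
$$\Pr_{g\sim N(0,I/d)}(g\in A)\le (CR)^d\,(\sqrt\delta/\eta)^j .$$

*Proof.* For each $g\in A$ choose such a set $J$, and let
$$\Pi_g=\Big\{\sum_{i\in J}s_ia_i:\ 0\le s_i\le 1/d\Big\}.$$
By regularity, $\Pi_g$ has $j$-dimensional volume at least $(\eta/\sqrt d)^j$. It lies in the ball of radius $R$, because $[0,1/d]^j$ is contained in the convex hull of $\{\pm1/d\}^j$.

Let $g,g'\in A$, $v\in\Pi_g$ and $v'\in\Pi_{g'}$. Since $g'\in P$,
$$v\cdot(g'-g)\le\sum_{i\in J}s_i(b_i-a_i\cdot g)\le\delta .$$
Likewise $v'\cdot(g-g')\le\delta$. Adding the two gives $(v-v')\cdot(g-g')\ge-2\delta$, and hence
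$$\|(g+v)-(g'+v')\|^2\ge\|g-g'\|^2+\|v-v'\|^2-4\delta. \tag{1}$$

Put $\varepsilon=\sqrt{8\delta}$. Let $A_0$ be a maximal $\varepsilon$-separated subset of $A$. For $g\in A_0$, let $V_g$ be a maximal $\varepsilon$-separated subset of $\Pi_g$. The balls of radius $\varepsilon$ around $V_g$ cover $\Pi_g$. Using $(d/j)^j\le e^d$, we get
$$|V_g|\ge\frac{(\eta/\sqrt d)^j}{\varepsilon^j(2\pi e/j)^{j/2}}\ge C^{-d}(\eta/\varepsilon)^j .$$

By (1), distinct pairs $(g,v)$ with $g\in A_0$ and $v\in V_g$ have sums $g+v$ at distance at least $\varepsilon/2$ from each other. These sums lie in the ball of radius $2R$, so there are at most $(1+8R/\varepsilon)^d\le(11R/\varepsilon)^d$ pairs. Therefore
$$|A_0|\le(CR/\varepsilon)^d(\varepsilon/\eta)^j .$$
The balls of radius $\varepsilon$ around $A_0$ cover $A$, and each has probability at most $(\sqrt e\,\varepsilon)^d$. The lemma follows. ∎

We do not control which points of small margin the learner selects. We therefore show that all of their $j$-tuples are regular.

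**Lemma 2.3.** *Fix $w$ with $3/4\le\|w\|\le2$, and let $S$ be the set of pool points of margin at most $r'$. With probability $1-O(1/\Lambda)$, we have $|S|\ge d$ and every $j$ distinct points of $S$ are regular.*

*Proof.* Each point lies in $S$ with probability between $r'/3$ and $1.1r'$, and $nr'=\sqrt\Lambda\,d$. By a Chernoff bound, $d\le|S|\le3\sqrt\Lambda\,d$ with probability $1-O(1/\Lambda)$.

Condition on the components of all points along $w$, and assume these bounds on $|S|$. Since $j\ge d/5$, the set $S$ has at most $(e|S|/j)^j\le(41\sqrt\Lambda)^j$ subsets of size $j$. The projections $\tilde x$ of the points onto $w^\perp$ are still independent standard Gaussians.

Fix one subset. Its Gram matrix is the Gram matrix $G$ of the projections plus a positive semidefinite matrix, so its Gram determinant is at least $\det G$. As $d-j-16\ge d/2$, we have $\mathbf E(\det G)^{-8}\le(2/d)^{8j}$. Markov's inequality gives
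$$\Pr\big(\det G<(\eta^2d)^j\big)\le(2\eta^2)^{8j}=(256/\Lambda)^j .$$
The sum over all subsets is at most $(C/\sqrt\Lambda)^j\le1/\Lambda$.

Now fix a subset and a choice of signs. The component of $\sum\pm x$ along $w$ has length at most $jr'/\|w\|\le Rd/2$. The orthogonal component $\sum\pm\tilde x$ is $\sqrt j\le\sqrt d/2$ times a standard Gaussian. Its length exceeds $Rd/2$ with probability at most $e^{-(R-1)^2d/2}$. There are at most $(82\sqrt\Lambda)^j$ choices of subset and signs. Since $R=\log\Lambda$, the total is again at most $1/\Lambda$. ∎

Next we count paths. We split the target into a coarse part and a fine part:
$$w=m+\sigma g,\qquad m\sim N\big(0,(1-\sigma^2)I/d\big),\qquad g\sim N(0,I/d),$$
where $m$, $g$ and $X$ are independent. This splitting is used only in the analysis. Let
$$B=\{x\in X:|m\cdot x|\le r/2\}.$$
When $\tau(r')<\infty$, the *record* of the run is the set of labeled points $(x,y)$ such that $x\in B$ and $x$ was selected by round $\tau(r')$.

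**Lemma 2.4.** *There is a family $\mathcal R$ of at most $C^d\Lambda^{k+1}$ sets of labeled points, determined by $X$ and $m$, with the following property. Outside an event of probability $O(R/\Lambda)$, if $F$ holds and $\tau(r')<\infty$, then $\|g\|\le R$, the record belongs to $\mathcal R$, and the record contains at least $j$ points of margin at most $r'$.*

*Proof.* Give each point the weight $\omega(x)=1+|m\cdot x|/r$. Call $x$ *exceptional* if $\sigma|g\cdot x|\ge r\omega(x)/6$, and let $D$ be the set of exceptional pool points. A point outside $D$ satisfies $|w\cdot x-m\cdot x|<(r+|m\cdot x|)/6$. This has two consequences.

* **(P1)** If $x\in B\setminus D$, then $x$ has margin at most $r$.
* **(P2)** If $x\notin B\cup D$, then $x$ has label $\mathrm{sign}(m\cdot x)$ and margin greater than $r/4\ge r'$.

*The excluded event.* We have $\|g\|\le R$ except with probability $1/\Lambda$. In that case $\sigma\|g\|\le1/4$, so $F$ implies $\|m\|\ge1/2$. Fix any $m$ with $\|m\|\ge1/2$, and define
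$$Z=\sum_{x\in X}e^{-|m\cdot x|/r},\qquad W=\sum_{x\in D}\omega(x).$$
The density of $m\cdot x$ is at most $1$, so $\mathbf E Z\le2nr=2\Lambda d$. By a Chernoff bound, $Z\le4\Lambda d$ except with probability $1/\Lambda$.

For $W$, we bound the indicator of $x\in D$ by an eighth power and average over $g$:
$$\mathbf E W\le n\Big(\frac{6\sigma}{r}\Big)^8\,\mathbf E\big[\omega(x)^{-7}(g\cdot x)^8\big]\le\frac{Cn}{\Lambda^2}\,\mathbf E\big[\omega(x)^{-7}(\|x\|^2/d)^4\big].$$
Let $\xi=m\cdot x/\|m\|$, which is a standard normal. We have $\mathbf E[(\|x\|^2/d)^4\mid\xi]\le C(1+\xi^8)$, and $(1+\xi^8)e^{-\xi^2/2}$ is bounded. So the last expectation is at most
$$C\int_{\mathbb R}\big(1+|\xi|/(2r)\big)^{-7}\,d\xi\le Cr .$$
Thus $\mathbf E W\le Cd/\Lambda$, and $W\le d/R$ except with probability $O(R/\Lambda)$.

From now on assume $\|g\|\le R$, $\|m\|\ge1/2$, $Z\le4\Lambda d$ and $W\le d/R$. Then $|B|\le\sqrt e\,Z\le7\Lambda d$ and $|D|\le W\le d/2$. By (P2), each of the $d$ points of margin at most $r'$ selected by round $\tau(r')$ lies in $B\cup D$. At least $d/2\ge j$ of them therefore belong to the record.

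*Describing the record.* We claim that $X$, $m$ and the following four items determine the record:

1. the set $D$, with its labels;
2. the labels of the first $2d$ selected points of $B$ (all of them, if there are fewer);
3. the set of points of $B$ on which the learner errs in the rounds $\tau(r)<t\le\tau(r')$;
4. the size of the record.

To see this, simulate the learner. When it selects $x\notin B$, the label is given by item 1 or by (P2). When it selects one of the first $2d$ points of $B$, the label is given by item 2. By (P1), at most $d+|D|\le2d$ points of $B$ are selected by round $\tau(r)$. Every further point of $B$ is therefore selected after that round. Its label equals the learner's prediction, unless the point is listed in item 3. Stop when the number of selected points of $B$ reaches item 4. This happens no later than round $\tau(r')$, which proves the claim.

*Counting descriptions.* Item 1 is a labeled subset of $X$ of total weight at most $d/R$. Since $e^{-R\omega(x)}\le\Lambda^{-1}e^{-|m\cdot x|/r}$, the number of such labeled subsets is at most
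$$\sum_{D'\subseteq X}2^{|D'|}\exp\Big(d-R\sum_{x\in D'}\omega(x)\Big)=e^d\prod_{x\in X}\big(1+2e^{-R\omega(x)}\big)\le e^{d+2Z/\Lambda}\le e^{9d}.$$
Item 2 has at most $4^d$ values. On $F$, item 3 is a subset of $B$ of size at most $k$, so it has at most $(7e\Lambda d/k)^k\le C^d\Lambda^k$ values. Item 4 has at most $7\Lambda d+1$ values.

Let $\mathcal R$ consist of the outputs of the simulation over all these values. If $\|m\|<1/2$ or $Z>4\Lambda d$, let $\mathcal R$ be empty. This family depends only on $X$ and $m$, and it has the stated size. ∎

The three lemmas combine through a union bound over paths.

*Proof of Proposition 2.1.* Fix $X$ and $m$. For $\rho\in\mathcal R$, consider the polyhedron
$$P_\rho=\{g:\ (-yx)\cdot g\le y\,(m\cdot x)/\sigma\ \text{ for all }(x,y)\in\rho\}.$$
The slack of the constraint $(x,y)$ at $g$ equals $y\,(m+\sigma g)\cdot x/\sigma$. Let $A_\rho$ be the set that Lemma 2.2 associates with $P_\rho$ and $\delta=r'/\sigma=\Lambda^{-1/4}$.

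Suppose that $F$ holds and that the excluded events of Lemmas 2.3 and 2.4 do not occur. Then $\tau(r')<\infty$, $\|g\|\le R$, and the record $\rho$ belongs to $\mathcal R$. Its labels are correct, so $g\in P_\rho$. It contains $j$ points of margin at most $r'$. These points are regular, and their constraints have slack at most $\delta$. Hence $g\in A_\rho$.

The sets $A_\rho$ depend only on $(X,m)$, and $g$ is independent of this pair. Since $\sqrt\delta/\eta=\Lambda^{-1/16}$, we obtain
$$\Pr(F)\le O(R/\Lambda)+C^d\Lambda^{k+1}\cdot(CR)^d\Lambda^{-j/16}.$$
We have $k+1\le d/100$ and $j/16\ge d/80$. For $\Lambda\ge\Lambda_0$ and $d\ge800$, the second term is therefore at most
$$\big(C\Lambda^{-1/400}\log\Lambda\big)^d\le\Lambda^{-d/800}\le1/\Lambda .$$
So $\Pr(F)=O(\log\Lambda/\Lambda)\le\Lambda^{-1/2}$. ∎

It remains to add up the scales. Proposition 2.1 does not condition on the earlier rounds, so no independence between scales is needed.

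*Proof of Theorem 1.1 for $d\ge800$.* Let $\ell=\log(n/d)$ and $K=\lceil\log\ell\rceil$. For $0\le i\le K$, put
$$\Lambda_i'=(n/d)^{2^{-i}},\qquad r_i=\Lambda_i'\,d/n .$$
Then $r_0=1$ and $r_{i+1}=r_i/\sqrt{\Lambda_i'}$. For $i<K$ we have $\Lambda_i'\ge\exp(\ell^{1-\log2})\ge\exp(\ell^{0.3})$, which exceeds $\Lambda_0$ when $n/d$ is large.

Let $F_i$ be the event of Proposition 2.1 for $r=r_i$. Suppose that $3/4\le\|w\|\le2$ and that none of $F_0,\dots,F_{K-1}$ occurs. Then each of the $K$ disjoint intervals $(\tau(r_i),\tau(r_{i+1})]$ contains at least $k+1>d/200$ mistakes. The total number $M$ of mistakes is then at least $(d/200)\log\ell$.

The event $3/4\le\|w\|\le2$ has probability at least $1/2$. It is independent of $M$, which depends only on $X$ and the direction of $w$. Hence, for $n/d$ large,
$$\Pr\big(M<(d/200)\log\ell\big)\le2\sum_{i<K}\Pr(F_i)\le2K\exp(-\ell^{0.3}/2)\le1/\ell .\qquad∎$$

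## 3 Lower Bound for Arbitrary Pools: Proof of Theorem 1.2

We build a planar pool out of three clusters, each with its own group of candidate targets. Whichever cluster the learner touches first, the other two groups disagree on its label. Each cluster is in turn a flattened copy of the whole construction. Recursive constructions were used for abstract concept classes in [BEK95], and flattening three copies of a point set is familiar from lower bounds for $k$-sets [EW85].

Use coordinates $(a,b)$ in the plane, and consider the lines and points
$$L_0:\ b=1,\qquad L_1:\ b=a,\qquad L_2:\ b=-a,$$
$$p_0=(2,1),\qquad p_1=(\tfrac12,\tfrac12),\qquad p_2=(-\tfrac12,\tfrac12).$$
Each $p_u$ lies on $L_u$, strictly above one of the other two lines, and strictly below the remaining one. For $v\ne u$, let $\chi(u,v)=1$ if $p_u$ is above $L_v$, and $\chi(u,v)=-1$ otherwise. For each $u$, the two values $\chi(u,v)$ are opposite.

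**Lemma 3.1.** *For every $h\ge0$ there are points $x_s$ and non-vertical lines $H_t$, indexed by $s,t\in\{0,1,2\}^h$, such that no point lies on a line and the following holds. If $s$ and $t$ first differ in position $i$, then $x_s$ is above $H_t$ exactly when $\chi(s_i,t_i)=1$.*

*Proof.* For $h=0$, take any point and any non-vertical line that misses it. Suppose the construction for $h$ is given. Write $p_u=(a_u,b_u)$, let $\alpha_u$ be the slope of $L_u$, and for $\varepsilon>0$ define
$$T_u(a,b)=(a_u+\varepsilon a,\ b_u+\varepsilon\alpha_ua+\varepsilon^2b).$$
Set $x_{us}=T_u(x_s)$ and $H_{ut}=T_u(H_t)$.

The map $T_u$ preserves the relations "above" and "below". This handles all pairs of indices with the same first symbol.

The map $T_u$ sends the line $b=\alpha a+\beta$ to the line of slope $\alpha_u+\varepsilon\alpha$ through $(a_u,b_u+\varepsilon^2\beta)$. So $x_{us}\to p_u$ and $H_{vt}\to L_v$ as $\varepsilon\to0$. For small enough $\varepsilon$, each of the finitely many pairs with $u\ne v$ is therefore in the position prescribed by $\chi(u,v)$. ∎

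*Proof of Theorem 1.2.* Let $q=\lfloor d/3\rfloor$ and $h=\lfloor\log_3(3n/d)\rfloor$, so that $q3^h\le n$. Represent the point $(a,b)$ by $(a,b,1)\in\mathbb R^3$, and the line $b=\alpha a+\beta$ by the weight vector $(-\alpha,1,-\beta)$. Place a copy of the points of Lemma 3.1 in each of $q$ disjoint blocks of three coordinates. Pad the pool to size $n$ with positive multiples of its points, each inheriting the index of its original. In each block, independently, take the target weights from $H_t$ for a uniform $t\in\{0,1,2\}^h$.

Fix a block and a position $i\le h$. Condition on $t_1,\dots,t_{i-1}$ and on the targets of the other blocks. Consider the first round in which the learner selects a point of this block whose index $s$ begins with $t_1\cdots t_{i-1}$. By Lemma 3.1, the conditioning determines every label seen before that round. It therefore determines $s$ and the learner's prediction, while $t_i$ is still uniform.

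For exactly one $v\ne s_i$, the value $\chi(s_i,v)$ differs from the prediction. So with probability at least $1/3$, the learner errs on a point of this block whose index first differs from $t$ in position $i$. Different blocks and positions account for different points. The expected number of mistakes is therefore at least $qh/3$. ∎

## Appendix

Appendix A completes the proof of Theorem 1.1 in low dimensions. Appendix B proves the matching upper bound.

## A Proof of Theorem 1.1 for $3\le d<800$

Here one mistake per scale is enough, and $O(\cdot)$ may hide factors depending on $d$. The exponent in Lemma 2.2 is too weak for the smallest dimensions, so we replace that lemma by a direct covering argument.

Take the pool and $w$ uniform on $S^{d-1}$, and define $\tau$ as before. For a unit vector $u$ and $r\in(0,1]$, we have $\Pr(|u\cdot x|\le r)=\Theta(r)$. Let $\kappa=1/(d^3+3)$.

**Lemma A.1.** *Let $r\in(0,1]$, and suppose $\Lambda=nr$ is sufficiently large. Put $\Lambda'=\Lambda^\kappa$ and $r'=\Lambda'/n$. With probability $1-O(1/\Lambda')$, we have $\tau(r')<\infty$ and the learner makes a mistake in some round $\tau(r)<t\le\tau(r')$.*

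*Proof.* A Chernoff bound gives $\tau(r')<\infty$ with probability $1-O(1/\Lambda')$. Set $\eta=(\Lambda')^{-d}$. Call $d-1$ points *independent* if the matrix having them as rows has all $d-1$ singular values at least $\eta$.

*Tuples of small margin are independent.* In a tuple that is not independent, some point lies within $\sqrt d\,\eta$ of the span of the others. This remains true after projecting onto $w^\perp$. Given $w$ and the margins, the projections of points of margin at most $r'$ have length at least $1/2$ and i.i.d. uniform directions. So a fixed tuple of such points fails with probability $O(\eta)$. The expected number of these tuples is $O((\Lambda')^{d-1})$. Hence all of them are independent with probability $1-O(1/\Lambda')$.

*Counting records.* Fix an $(r/4)$-net of the sphere of size $O(r^{1-d})$. For a net point $m$, let $B_m=\{x\in X:|m\cdot x|\le r/2\}$, so that $\mathbf E|B_m|=O(\Lambda)$. Suppose $\|w-m\|\le r/4$. Then points of $B_m$ have margin at most $r$. All other points have label $\mathrm{sign}(m\cdot x)$ and margin greater than $r/4\ge r'$.

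Define the record using $B_m$, as in Section 2. It contains $d$ points of margin at most $r'$. If there is no mistake in $(\tau(r),\tau(r')]$, the simulation of Lemma 2.4 recovers the record from its size and the labels of the first $d$ selected points of $B_m$. The record then belongs to a family of at most $2^d(|B_m|+1)$ sets determined by $X$ and $m$.

*The probability of one record.* Fix $X$, $m$ and a member $\rho$ of this family. Let $A$ be the set of unit vectors $w$ within $r/4$ of $m$ that are consistent with $\rho$ and give margin at most $r'$ to some independent tuple from $\rho$. For each $w\in A$ choose such a tuple, and let $Y$ be the matrix whose rows are the corresponding vectors $yx$. Partition the possible matrices into $O(\eta^{-d(d-1)})$ classes of Frobenius diameter at most $\eta/(4\sqrt d)$.

Suppose $w,w'\in A$ have matrices $Y,Y'$ in the same class, and let $\Delta=\|w-w'\|\le1/2$. The entries of $Yw$ and $Y'w'$ lie in $[0,r']$, and those of $Yw'$ and $Y'w$ are nonnegative. Hence, entrywise,
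$$0\le Yw'=Yw+Y'(w'-w)+(Y-Y')(w'-w)\le2r'+\frac{\eta\Delta}{4\sqrt d}.$$
For a unit vector $v$, the sine of its angle with the line $\ker Y$ is at most $\|Yv\|/\eta$. The sine of the angle between lines satisfies the triangle inequality, so
$$\frac\Delta2\le\sin\angle(w,w')\le\frac{\|Yw\|+\|Yw'\|}{\eta}\le\frac{3\sqrt d\,r'}{\eta}+\frac\Delta4 .$$
Thus $\Delta=O(r'/\eta)$. Each class therefore accounts for measure $O((r'/\eta)^{d-1})$, and $A$ has measure $O(\eta^{-d^2}(r')^{d-1})$.

Sum over records and net points, and average over $X$. Since $d\ge3$, the remaining failure probability is
$$O\big(\Lambda\,(r'/r)^{d-1}\eta^{-d^2}\big)\le O\big(\Lambda^{-1}(\Lambda')^{d^3+2}\big)=O(1/\Lambda').\qquad∎$$

To finish, let $K=\lfloor\log\log n/(2\log(1/\kappa))\rfloor$, and apply Lemma A.1 with $\Lambda=n^{\kappa^i}$ for $0\le i<K$. In every application $\Lambda'\ge\exp(\sqrt{\log n})$, and the $K$ intervals of rounds are disjoint. The learner therefore makes at least $K$ mistakes, except with probability $O(K\exp(-\sqrt{\log n}))$. For $n$ large, this probability is at most $1/\log(n/d)$. Since $d<800$, we have $K\ge c\,d\log\log(n/d)$. ∎

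## B A Matching Upper Bound for Random Pools

The ordering by margin, the update rule, and the use of $\tan\theta$ as a potential below are due to [DKTZ23]. We include an analysis in order to have $n/d$ in place of $n$.

**Proposition B.1.** *Let $d\ge3$ and $n\ge Cd$. There is a polynomial-time self-directed learner that, for every unit vector $w$, makes $O(d\log\log(n/d))$ mistakes with probability at least $0.9$ on $n$ uniform points of $S^{d-1}$.*

*Proof.* Let $\ell=\log(n/d)$, $T=\lceil32d\log\ell\rceil$ and $b=\lfloor n/(2T)\rfloor$. The learner runs three steps.

1. Predict $1200d$ points arbitrarily, and let $u$ be the average of $yx$ over them.
2. Process $T$ disjoint fresh batches of $b$ points. In each batch, predict $\mathrm{sign}(u\cdot x)$ in decreasing order of $|u\cdot x|$. At the first mistake $x$, replace $u$ by $u-(u\cdot x)x$ and move to the next batch.
3. Predict all remaining points with the final $u$.

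Let $\theta$ be the angle between $u$ and $w$. We have $\mathbf E[yx]=\mu w$ with $\mu\ge1/\sqrt{3d}$, and $\mathbf E\|u-\mu w\|^2\le1/(1200d)$ after step 1. By Markov's inequality, $\|u-\mu w\|\le\mu/2$ with probability at least $0.99$. Assume this holds, so that $\theta\le\pi/6$.

Consider an update, and let $\gamma=|u\cdot x|/\|u\|$. The update does not decrease $u\cdot w$, and it multiplies $\|u\|^2$ by $1-\gamma^2$. The new angle $\theta'$ therefore satisfies
$$\tan^2\theta'\le\tan^2\theta\,\big(1-\gamma^2/\sin^2\theta\big).$$
In particular, the angle never increases.

A fresh point is misclassified with probability $\theta/\pi$. Given this, $\gamma=\lambda\sin(s\theta)\ge\lambda s\sin\theta$. Here $s$ is uniform on $[0,1]$, and $\lambda$ is the length of the projection of $x$ onto the span of $u$ and $w$. The variable $\lambda$ is independent of $s$, and $\Pr(1-\lambda^2\le a)=a^{(d-2)/2}$.

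Suppose $N=b\theta/\pi\ge2^{12}$. Put $a=N^{-1/d}$ and $\beta=N^{-1/4}$, so that $\beta\le\sqrt a/2$. With conditional probability at least $N^{-3/4}/2$, we have both $1-\lambda^2\le a$ and $1-s^2\le\beta$. In that case
$$1-\gamma^2/\sin^2\theta\le a+\beta(1-a)\le\sqrt a .$$
The batch contains such a misclassified point with probability at least $1-\exp(-N^{1/4}/2)\ge1/2$. The first mistake then has $\gamma$ at least as large, so $\tan\theta'\le N^{-1/(4d)}\tan\theta$.

Let $L=\log(b\tan\theta)$, and let $\Phi=L\cdot\mathbf 1\{L\ge12\}$. If $L\ge12$, then $N\ge e^L/(2\pi)\ge2^{12}$ and $\log N\ge L/2$. So each batch multiplies $\mathbf E\Phi$ by at most $1-1/(16d)$. Initially $\Phi\le\ell$, and hence $\mathbf E\Phi\le1/\ell$ after step 2. For $n/d$ large, the final angle is therefore at most $\theta^*=e^{12}/b$ with probability at least $0.98$ overall.

If a point $x$ is left for step 3, deleting it from the pool, while keeping the other points in their batches, does not change the final $u$. The vector computed without $x$ is independent of $x$. So the probability that $x$ causes a mistake in step 3 while $\theta\le\theta^*$ is at most $\theta^*/\pi$. The expected number of these mistakes is $O(n/b)=O(T)$, and by Markov's inequality their number is $O(T)$ with probability at least $0.99$. Steps 1 and 2 cause at most $1200d+T$ mistakes. ∎
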